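\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Dynamic Federated Learning with Partial Recruitment:\\ Exact Error Floor, Recruitment Threshold, and Matching Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless federated learning (FL) must often leave users out of a round while their datasets keep changing. Abdisarabshali et al.\ bounded the convergence of their scheme {\tt DCLM} in this setting. Their bound applies only when almost all data are recruited, and its recruitment error grows with the number of users. In this paper, we determine that error exactly. Let $\delta$ be the fraction of the data left out, and let $(X_1,X_2)$ be the constants of their heterogeneity assumption, which is imposed on all aggregation weights. For $X_1\delta<2$, we show that {\tt DCLM} brings the average squared gradient norm down to an explicit floor $F(\delta)$, equal to $4\delta^2X_1X_2$ when $X_1\delta\le1$. The excess over the floor is $O(\sqrt{(1+V)/K})$ after $K$ rounds with total model drift $V$. We then prove a converse with the same constant. No algorithm that inspects a bounded neighborhood of the global model in each round has a smaller floor, and none has a finite floor once $X_1\delta>2$. For $X_1\delta\le1$, the converse covers all algorithms. As a result, the geometric decay conditions of the earlier analysis are replaced by conditions that are both necessary and sufficient.
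\end{abstract}

\begin{IEEEkeywords}
Federated learning, user selection, model drift, non-convex optimization, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a server improves a shared model by combining updates that users compute on their own data. Over a wireless network, limits on energy and spectrum force the server to recruit only some of the users in each round. The data also change between rounds, so the server pursues a moving objective that it sees only in part.

\subsection{Motivation and Solution Overview}
Abdisarabshali et al.~\cite{src} studied both effects for {\tt DCLM}, a device-to-device-assisted FL scheme over the open radio access network. Their main result \cite[Thm.~1]{src} bounds the average squared gradient norm and serves as the learning objective of their scheduler. Let $\delta$ be the unrecruited fraction of the data, $p_{\min}$ the smallest fraction held by one user, and $X_1\ge1$, $X_2\ge0$ the heterogeneity constants. The theorem needs $48X_1\delta^2<p_{\min}$ and leaves an error of at least $48\delta^2X_2/p_{\min}$. Their convergence guarantee \cite[Thm.~2]{src} further asks that this error and the model drift decay geometrically.

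These conditions are severe. Among $N$ users with equal datasets, fewer than $\sqrt{N/(48X_1)}$ may be skipped. We show that any number below $2N/X_1$ may be skipped, and we find the exact price.

The improvement comes from one observation. The heterogeneity assumption of \cite{src} holds for every weighting of the users, but the proof there applies it only to the actual data fractions. We apply it to an artificial weighting that mixes the recruited and unrecruited groups, and we optimize the mixture. This yields a lower bound on the inner product of the recruited gradient and the global gradient. The bound is tight when the two are orthogonal, and we turn this extremal case into losses on which no progress is possible.

\subsection{Related Work}
\subsubsection{Heterogeneity over all weights}
The assumption and the normalized aggregation used in \cite{src} appear in the FedNova paper \cite{nova}. Its bias bound involves a chi-square divergence that is infinite when some user has zero weight.

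\subsubsection{User recruitment}
The closest work besides \cite{src} is that of Su et al.~\cite{su}, who treat static data and assume bounded heterogeneity only for the data fractions. Without gradient noise, their floor is $4\delta X_2$ for $X_1\delta\le0.01$, and their lower bound is $\delta X_2/8$. They note that the range extends to $X_1\delta<1$ with larger constants. Under the stronger assumption of \cite{nova,src}, we pass that range and reduce the floor by a factor $X_1\delta$; see Table~\ref{tab}.

A bias quadratic in $\delta$ is not new in itself. Friedlander and Schmidt \cite{fs} obtained one by the triangle inequality from a bound on every individual gradient, and such bounds are common in wireless device selection \cite{kal}. Order-sharp floors are also known for Byzantine users \cite{all} and for misspecified weights with strongly convex losses \cite{mor}. With static data and regular participation, the floor can be removed \cite{gu,wj}. To our knowledge, the exact floor and threshold in the model of \cite{src} have not been determined before.

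\subsubsection{Time-varying losses}
Model drift in FL was analyzed in \cite{psl}. For a single learner, variation budgets were studied in \cite{bes}, and optimal non-convex rates were found in \cite{guan}. We do not claim the $\sqrt{V/K}$ order as new. Our treatment of the local steps follows the standard approach of \cite{nova,scaf}.

\begin{table}[h]
\centering
\caption{Error floors without gradient noise.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Work & Heterogeneity assumed for & Drift & Range & Floor & Lower bound\\ \hline
\cite{su} & data fractions & no & $X_1\delta\le0.01$ & $4\delta X_2$ & $\delta X_2/8$\\
\cite{src} & all weights & yes & $48X_1\delta^2<p_{\min}$ & $\ge48\delta^2X_2/p_{\min}$ & none\\
Here & all weights & yes & $X_1\delta\le1$ & $4\delta^2X_1X_2$ & equal, all algorithms\\
Here & all weights & yes & $X_1\delta<2$ & $F(\delta)$ in \eqref{floor} & equal, local algorithms\\ \hline
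\end{tabular}
\end{table}

\subsection{Summary of Contributions}
We answer the following questions.
\begin{itemize}
\item \textbf{(Q1)} \emph{What does incomplete recruitment cost?} Theorems~\ref{general} and~\ref{conv} show that {\tt DCLM} attains the floor $F(\delta)$, which does not depend on the number of users. Theorem~\ref{converse} shows that this floor is exact for every recruitment schedule.
\item \textbf{(Q2)} \emph{How much data may be left out?} The threshold is $X_1\delta=2$. It is caused by the variation of the datasets, and it disappears for static data with a fixed recruited set.
\item \textbf{(Q3)} \emph{When does the error vanish?} Below the threshold, it suffices that $V=o(K)$ and $X_2\sum_k\delta_k^2=o(K)$. Neither condition can be weakened.
\end{itemize}

\section{System Model and Design Considerations}
\subsection{Recruitment and Model Training}
In round $k=0,\dots,K-1$, user $u$ holds a fraction $p_u^{(k)}>0$ of the data and has a local loss $L_u^{(k)}:\mathbb R^M\to[0,\infty)$. As in the proof of \cite[Thm.~1]{src}, these refer to the datasets held during local training. The global loss is $L^{(k)}=\sum_up_u^{(k)}L_u^{(k)}$. The server recruits a nonempty set $S_k$, and we put
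\[
\delta_k=\sum_{u\notin S_k}p_u^{(k)},\qquad q_u^{(k)}=\frac{p_u^{(k)}}{1-\delta_k}\quad(u\in S_k).
\]
Each recruited user starts at $w_u^0=w^{(k)}$ and takes $\ell_u^{(k)}$ steps $w_u^{j+1}=w_u^j-\eta_k\widehat g_u^{\,j}$, where $\widehat g_u^{\,j}$ is a mini-batch gradient at $w_u^j$. The relayed fragments of {\tt DCLM} add up to the update
\begin{equation}\label{update}
w^{(k+1)}=w^{(k)}-\gamma_k\sum_{u\in S_k}\frac{q_u^{(k)}}{\ell_u^{(k)}}\sum_{j=0}^{\ell_u^{(k)}-1}\widehat g_u^{\,j}.
\end{equation}
Here $\gamma_k=\eta_k\mathfrak B_k>0$, and $\mathfrak B_k$ is the boosting coefficient of \cite{src}. The losses, data fractions and control decisions may depend on the past, but they are fixed before the mini-batches of the round are drawn. We write $\E_k$ for expectation given everything fixed by that time. All expectations below are assumed finite.

\subsection{System Dynamics}
The initial loss and the total model drift are
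\[
\Delta=\E L^{(0)}(w^{(0)}),\qquad V=\sum_{k=1}^{K-1}\E\big[L^{(k)}(w^{(k)})-L^{(k-1)}(w^{(k)})\big].
\]
As in \cite[Def.~1]{src}, drift is measured at the current model and may be negative. The proof in \cite{src} bounds each summand of $V$ by $\sum_u(\text{drift rate of }u)\times(\text{idle time of }u)$. Substituting that bound for $V$ brings the wireless latencies into our results. The performance measure is
\[
\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla L^{(k)}(w^{(k)})\|^2 .
\]

\section{Convergence Analysis of {\tt DCLM}}
We use the assumptions of \cite{src}, with the sampling noise stated through its variance.

\begin{assumption}[Smoothness]\label{smooth}
Every $\nabla L_u^{(k)}$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{het}
There are $X_1\ge1$ and $X_2\ge0$ such that, for all $k$, all $w$ and all probability vectors $(s_u)$,
\begin{equation}\label{hetineq}
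\sum_us_u\|\nabla L_u^{(k)}(w)\|^2\le X_1\Big\|\sum_us_u\nabla L_u^{(k)}(w)\Big\|^2+X_2 .
\end{equation}
\end{assumption}

\begin{assumption}[Sampling Noise]\label{noise}
Given all earlier steps, $\widehat g_u^{\,j}$ has mean $\nabla L_u^{(k)}(w_u^j)$ and variance at most $\sigma_{u,k}^2$. Within a round, the users sample independently.
\end{assumption}

The proof in \cite{src} derives Assumption~\ref{noise} from its local data dissimilarity condition, with $\sigma_{u,k}^2$ explicit in the mini-batch size. Throughout, $\kappa=X_1-1$ and $x_+=\max\{x,0\}$.

\begin{definition}[Recruitment Floor]
For $\delta\in[0,1]$, let
\begin{equation}\label{floor}
\theta(\delta)=2\kappa\delta-\sqrt{1+4\kappa\delta(1-\delta)},\qquad
F(\delta)=\frac{4\delta^2X_1X_2}{1-\theta(\delta)_+^2}\quad\text{if }X_1\delta<2 .
\end{equation}
\end{definition}

Appendix~\ref{appA} shows that $\theta<1$ exactly when $X_1\delta<2$, and that $\theta<0$ when $X_1\delta\le1$. In the latter range, $F(\delta)=4\delta^2X_1X_2$. For a real parameter $\tau$, define
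\begin{equation}\label{coef}
\mu=1-\tau^2,\qquad \chi=\mu+4\kappa\delta(1+\tau-X_1\delta),\qquad \lambda=2\mu+4\kappa\delta(1+\tau).
\end{equation}

\begin{lemma}[Alignment of the Recruited Gradient]\label{key}
Fix a round and a point $w$. Let $g=\nabla L(w)$ and $a=\sum_{u\in S}q_u\nabla L_u(w)$. Under Assumption~\ref{het}, every $\tau\in[-1,1]$ satisfies
\begin{equation}\label{keyineq}
\lambda\langle g,a\rangle\ge\mu\|g\|^2+\chi\|a\|^2-4\delta^2X_1X_2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

Descent requires both $\mu$ and $\chi$ to be positive. Among $\tau\in[0,1)$, this holds exactly when $\tau>\theta$. The floor $F$ is the infimum of $4\delta^2X_1X_2/\mu$ over these $\tau$.

To state the general bound, let $h_k=\beta\eta_k\max_{u\in S_k}(\ell_u^{(k)}-1)$ and
\[
v_k=\sum_{u\in S_k}\frac{(q_u^{(k)})^2\sigma_{u,k}^2}{\ell_u^{(k)}},\qquad
Z_k=h_k^2X_2+2\beta^2\eta_k^2\sum_{u\in S_k}q_u^{(k)}(\ell_u^{(k)}-1)\sigma_{u,k}^2 .
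\]

\begin{theorem}[General Convergence Bound]\label{general}
Let Assumptions~\ref{smooth}--\ref{noise} hold, and let $X_1\delta_k<2$ for all $k$. Choose $\zeta\in(0,1)$, and choose $\tau_k\in[0,1)$ as a function of $\delta_k$ with $\tau_k>\theta(\delta_k)$. Let $\mu_k,\chi_k,\lambda_k$ be given by \eqref{coef}, and put $\alpha_k=\gamma_k\mu_k/\lambda_k$. If
\begin{equation}\label{step}
\max\Big\{\beta\alpha_k,\ \frac{X_1h_k^2}{\zeta}\Big\}\le\frac{\mu_k\chi_k}{2\lambda_k^2}\qquad\text{for all }k,
\end{equation}
then
\begin{equation}\label{bound}
(1-\zeta)\,\E\sum_{k=0}^{K-1}\alpha_k\|\nabla L^{(k)}(w^{(k)})\|^2\le\Delta+V+\E\sum_{k=0}^{K-1}\alpha_k\bigg[\frac{4\delta_k^2X_1X_2}{\mu_k}+\frac{\lambda_k^2}{\mu_k^2}\Big(\beta\alpha_kv_k+\frac{Z_k}{\zeta}\Big)\bigg].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\textbf{Interpretation 1: Learning parameters.}
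For $X_1\delta_k\le1$, the choice $\tau_k=0$ gives $\mu_k=1$, $\chi_k\ge1$ and $\lambda_k\le6$. The right side of \eqref{step} is then at least $1/72$. Up to absolute constants, $\Delta+V$ corresponds to terms (a) and (b) of \cite[Thm.~1]{src}, $Z_k$ to terms (c) and (d), and $v_k$ to term (e). Term (f), an unweighted sum over all users, is gone. Unlike the statement in \cite{src}, condition \eqref{step} also limits the boosted step $\gamma_k$. Some such limit is needed, since $\beta\gamma_k>2$ diverges on a single quadratic loss.

\textbf{Interpretation 2: User recruitment.}
The floor $48\delta^2X_2/p_{\min}$ from term (g) becomes $4\delta^2X_1X_2$, which is smaller by the factor $12/(X_1p_{\min})$. If any user is skipped, then $\delta\ge p_{\min}$. The condition of \cite{src} then forces $X_1p_{\min}\le X_1\delta<1/48$. Hence the factor exceeds $576$ whenever the earlier theorem applies, and it grows at least linearly with the number of users.

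\begin{remark}[A Weaker Reading of Assumption~\ref{het}]\label{weak}
The wording in \cite{nova,src} introduces the constants after the weights, although \cite{src} uses one pair of constants for all rounds and control decisions. We take one pair for all weights. If \eqref{hetineq} is known only for $s_u=p_u^{(k)}$, our proof still works for $X_1\delta<1$ and gives the floor $\delta X_2/(1-X_1\delta)$; see the end of Appendix~\ref{appB}. This is still at least $47$ times smaller than the floor of \cite{src}.
\end{remark}

We next tune the step sizes. Write $\overline F_K=\frac1K\sum_{k<K}\E F(\delta_k)$.

\begin{theorem}[Convergence to the Floor]\label{conv}
Let Assumptions~\ref{smooth}--\ref{noise} hold.
\begin{enumerate}
\item[(a)] Suppose that $X_1\delta_k\le1$, $v_k\le v$ and $\Delta+V\le KD$, where $D>0$. Let $\alpha=\min\{1/(72\beta),\sqrt{D/(36\beta v)}\}$ and $\gamma_k=(2+4\kappa\delta_k)\alpha$. If $72X_1h_k^2\le\zeta<1$ for all $k$, with $\zeta>0$, then
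\[
(1-\zeta)\mathcal E_K\le\overline F_K+72\beta D+12\sqrt{\beta vD}+\frac{36}{\zeta K}\sum_{k<K}\E Z_k .
\]
\item[(b)] Suppose that $X_1\delta_k\le2-c$ for some $c>0$, and that $\ell_u^{(k)}\le\ell_{\max}$ and $\sigma_{u,k}\le\sigma$. Suppose also that $V\le\overline V$, where $\overline V\ge0$ and $K\ge4(1+\overline V)$. Then the step sizes in Appendix~\ref{appC} give
\[
\mathcal E_K\le\overline F_K+C\sqrt{(1+\overline V)/K},
\]
where $C$ depends only on $\beta,X_1,X_2,c,\sigma$ and $\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\textbf{Key interpretations.}
In part (b), $F(\delta_k)=O(\delta_k^2X_2)$. Thus $\mathcal E_K\to0$ as soon as $V=o(K)$ and $X_2\sum_k\E\delta_k^2=o(K)$. The rate $O(1/\sqrt K)$ of \cite[Thm.~2]{src} needs only $V=O(1)$ and $X_2\sum_k\E\delta_k^2=O(\sqrt K)$. If $X_2=0$ and $X_1<2$, one recruited user per round is enough. In part (a), taking $\zeta$ proportional to $\eta_k$ and letting both tend to zero removes the last term, while $\mathfrak B_k$ keeps $\gamma_k$ unchanged.

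\section{Converse Analysis}
We now consider arbitrary algorithms. Fix the data fractions and a sequence $(\delta_k)$. In round $k$, the algorithm announces a set $S_k$ that leaves out the fraction $\delta_k$. The losses of the round are then set, possibly depending on $S_k$ and $w^{(k)}$. The algorithm learns the recruited users' losses and outputs $w^{(k+1)}$ by any rule, which may use randomness and all past rounds.

\begin{definition}[Local Algorithm]
An algorithm is $R$-local if, in each round $k$, it learns the recruited losses only on the ball of radius $R$ around $w^{(k)}$. Its next model need not lie in this ball.
\end{definition}

\begin{theorem}[Exactness of the Floor and the Threshold]\label{converse}
Fix $\beta>0$, $X_1\ge1$ and $X_2\ge0$. In each case below, there is a finite $\Delta_0$, independent of $K$, the dimension $M\ge2$, the data fractions and the schedule, with the following property. For every $K$ and every algorithm of the stated type, there are noiseless nonnegative losses that satisfy Assumptions~\ref{smooth} and~\ref{het}, with $\Delta\le\Delta_0$ and $V\le0$, such that in every round $k<K$:
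\begin{enumerate}
\item[(a)] $\|\nabla L^{(k)}(w^{(k)})\|^2=4\delta_k^2X_1X_2$, for an arbitrary algorithm and schedule.
\item[(b)] $\|\nabla L^{(k)}(w^{(k)})\|^2=(1-\varepsilon)F(\delta_k)$, for an $R$-local algorithm, a given $\varepsilon\in(0,1)$, and a schedule with $X_1\delta_k\le2-c$ for a given $c>0$.
\item[(c)] $\|\nabla L^{(k)}(w^{(k)})\|^2=\Gamma$, for an $R$-local algorithm, any given $\Gamma>0$, and $\delta_k=\delta$ with $X_1\delta>2$. If $X_2>0$, the case $X_1\delta=2$ is also allowed.
\end{enumerate}
The constant $\Delta_0$ may depend on $R,c,\varepsilon$ in (b), and on $R,\delta,\Gamma$ in (c). If the algorithm is deterministic, $\delta_k$ is constant and $M\ge K+2$, then the global loss can be chosen to be the same function in every round.
\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\textbf{Interpretation 3: Optimality of {\tt DCLM}.}
Theorems~\ref{conv} and~\ref{converse} identify $\overline F_K$ as the best long-run guarantee that holds for every finite initial loss. Neither momentum, stored gradients, reweighting nor an announced rotation of the users can lower it. Part (a) also shows that $X_2\sum_k\delta_k^2=o(K)$ is necessary for convergence. By the last statement of Theorem~\ref{converse}, the obstruction remains even if the global loss never changes and only its division among the users does.

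\textbf{Interpretation 4: Role of the dataset dynamics.}
Suppose instead that all local losses, the data fractions and the recruited set are fixed. Theorem~\ref{conv}, applied to the recruited users alone, drives the average of $\E\|a\|^2$ to zero. Lemma~\ref{key} with $\tau=0$ gives
\[
\|g\|^2\le4\delta^2X_1X_2+\lambda\|g\|\|a\|+|\chi|\|a\|^2 .
\]
By Young's inequality, $\limsup_K\mathcal E_K\le4\delta^2X_1X_2$ for \emph{every} $\delta<1$. So an analysis of one network snapshot cannot detect the factor $1/(1-\theta_+^2)$ or the threshold.

The drift and noise terms in Theorem~\ref{conv}(a) are optimal up to absolute constants. We include a short proof of this fact, in the spirit of the single-learner bounds of \cite{bes,guan}.

\begin{proposition}[Cost of Drift and Noise]\label{drift}
Let $\beta,v,D>0$ and $\Gamma=\beta D+\sqrt{\beta^2D^2+2\beta vD}$. Suppose that, in each round, an algorithm learns only $\ell$ gradients from each of $m$ equally weighted users, with independent $\mathcal N(0,m\ell v)$ noise, so that $v_k=v$. Then there are random scalar losses, common to all users, that satisfy Assumptions~\ref{smooth} and~\ref{het} with $\Delta=\Gamma/(2\beta)$, $V\le KD$ and $\mathcal E_K=\Gamma$.
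\end{proposition}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

In particular, the condition $V=o(K)$ cannot be relaxed to a linear drift budget.

\section{Consequences for Network Orchestration}
The scheduler of \cite{src} is computed by geometric programming. The floor $4\delta_k^2X_1X_2$ and the constraint $X_1\delta_k\le1$ are monomials in the unrecruited and total dataset sizes, so they fit that method. As an example, take $30$ users and $X_1=1$, as in the simulations of \cite{src}, and suppose that the datasets have equal size. Skipping $j$ users requires $48j^2<30$ under the earlier theorem, so nobody may be skipped. Theorem~\ref{conv} covers every $j\le29$, with the exact floor $4(j/30)^2X_2$.

\section{Conclusion and Future Work}
We found the exact cost of incomplete recruitment in the dynamic FL model of \cite{src} and showed that {\tt DCLM} attains it. The converse has three limits. It assumes that the recruited set is known before the data of the round are fixed, as with a precomputed schedule, so it does not cover unbiased sampling that is kept secret. Where $\theta>0$, the matching bound is proved only for local algorithms. Finally, it omits the boundary case $X_1\delta=2$, $X_2=0$. The last two points, and the exact constants of the drift and noise terms, remain open.

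\appendices
\section{Properties of the Floor and Proof of Lemma~\ref{key}}\label{appA}
Let $r=\sqrt{1+4\kappa\delta(1-\delta)}\ge1$ and $\overline\theta=2\kappa\delta+r\ge1$. Expanding \eqref{coef} with $X_1=\kappa+1$ gives
\begin{equation}\label{factor}
\chi=r^2-(\tau-2\kappa\delta)^2=(\tau-\theta)(\overline\theta-\tau),\qquad \lambda=\mu+\chi+4\kappa X_1\delta^2 .
\end{equation}
We record three consequences.
\begin{itemize}
\item At $\tau=0$, we have $-\theta\overline\theta=\chi=1+4\kappa\delta(1-X_1\delta)$. So $X_1\delta\le1$ implies $\chi\ge1$ there, and $\theta<0$.
\item At $\tau=1$, we have $(1-\theta)(\overline\theta-1)=4\kappa\delta(2-X_1\delta)$. If $\kappa\delta>0$, then $\overline\theta>1$, so $1-\theta$ has the sign of $2-X_1\delta$. If $\kappa\delta=0$, both quantities are positive.
\item For $\tau\in[0,1)$ with $\tau>\theta$, both $\mu$ and $\chi$ are positive, and $\lambda^2\ge4\mu\chi$.
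\end{itemize}

Now let $a,d$ be any vectors, and put $g=a+\delta d$. For real $s$, define
\[
\Psi(s)=s(1-s)\|d\|^2-\kappa\|a+sd\|^2-X_2 .
\]
We have $\delta d=g-a$ and $\delta(a+sd)=(\delta-s)a+sg$. With $P=s-X_1s^2$, it follows that
\[
\delta^2\Psi(s)=P\|g\|^2+\big(P+\kappa\delta(2s-\delta)\big)\|a\|^2-2(P+\kappa\delta s)\langle g,a\rangle-\delta^2X_2 .
\]
Substituting $s=(1+\tau)/(2X_1)$ gives $4X_1P=\mu$ and
\begin{equation}\label{identity}
4X_1\delta^2\Psi(s)=\mu\|g\|^2+\chi\|a\|^2-\lambda\langle g,a\rangle-4\delta^2X_1X_2 .
\end{equation}

We can now prove the lemma. If $\delta=0$, then $a=g$ and \eqref{keyineq} is an equality. Otherwise, let $b=\sum_{u\notin S}(p_u/\delta)\nabla L_u(w)$ and $d=b-a$, so that $g=a+\delta d$. For $\tau\in[-1,1]$, the number $s$ lies in $[0,1]$. Apply \eqref{hetineq} with weights $(1-s)q_u$ on $S$ and $sp_u/\delta$ outside $S$. Jensen's inequality within each group gives
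\[
(1-s)\|a\|^2+s\|b\|^2\le X_1\|a+sd\|^2+X_2 .
\]
The left side equals $\|a+sd\|^2+s(1-s)\|d\|^2$. Hence $\Psi(s)\le0$, and \eqref{identity} yields \eqref{keyineq}. \hfill$\square$

\section{Proof of Theorem~\ref{general}}\label{appB}
Fix a round and drop its index. Write $w,w^+$ for the current and next models, $g_u=\nabla L_u(w)$, and $W=4\delta^2X_1X_2$. Let $g$ and $a$ be as in Lemma~\ref{key}. Put $n_u^j=\widehat g_u^{\,j}-\nabla L_u(w_u^j)$. Then \eqref{update} reads $w^+=w-\gamma(a+y+n)$, where
\[
y=\sum_{u\in S}\frac{q_u}{\ell_u}\sum_{j<\ell_u}\big(\nabla L_u(w_u^j)-g_u\big),\qquad
n=\sum_{u\in S}\frac{q_u}{\ell_u}\sum_{j<\ell_u}n_u^j .
\]
The $n_u^j$ are martingale differences for each user, and different users are independent. So $\E_kn=0$ and $\E_k\|n\|^2\le v$. Let $Y^2=\E_k\|y\|^2$.

\emph{Step 1: Local iterations.}
By \eqref{step} and $\lambda^2\ge4\mu\chi$, we have $h^2\le1/8$, so $h\le1/2$. Fix $u\in S$, and let $m_u=\ell_u-1$ and $r_j=(\E_k\|w_u^j-w\|^2)^{1/2}$. Minkowski's inequality and smoothness give
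\[
r_j\le\eta\Big(j\|g_u\|+\sqrt j\,\sigma_u+\beta\sum_{i<j}r_i\Big).
\]
Let $\overline r_u$ be the average of $r_0,\dots,r_{m_u}$. Averaging the last inequality over $j$ gives
\[
\overline r_u\le\eta\big(m_u\|g_u\|/2+\sqrt{m_u/2}\,\sigma_u\big)+\eta\beta m_u\overline r_u .
\]
Since $\eta\beta m_u\le1/2$, we obtain $\overline r_u\le\eta(m_u\|g_u\|+\sqrt{2m_u}\,\sigma_u)$. Also $Y\le\beta\sum_uq_u\overline r_u$. Therefore
\begin{equation}\label{Y}
Y^2\le2h^2\sum_{u\in S}q_u\|g_u\|^2+4\beta^2\eta^2\sum_{u\in S}q_um_u\sigma_u^2\le2X_1h^2\|a\|^2+2Z,
\end{equation}
where the last step is \eqref{hetineq} with the weights $q_u$.

\emph{Step 2: One round.}
The vectors $y$ and $n$ may be correlated, so we use $\|a+y+n\|^2\le2\|a+n\|^2+2\|y\|^2$. By smoothness of $L$,
\[
\E_kL(w^+)\le L(w)-\gamma\langle g,a\rangle+\gamma\|g\|Y+\beta\gamma^2\big(\|a\|^2+v+Y^2\big).
\]
Multiply by $\lambda/\gamma$ and apply Lemma~\ref{key}. Then use $\lambda\|g\|Y\le\zeta\mu\|g\|^2+\lambda^2Y^2/(4\zeta\mu)$. By \eqref{step},
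\[
\lambda\beta\gamma=\frac{\beta\alpha\lambda^2}{\mu}\le\frac\chi2\le\frac{\lambda^2}{4\zeta\mu}.
\]
These facts give
\begin{equation}\label{oneround}
(1-\zeta)\mu\|g\|^2\le\frac\lambda\gamma\big(L(w)-\E_kL(w^+)\big)+W+\lambda\beta\gamma v-\frac\chi2\|a\|^2+\frac{\lambda^2}{2\zeta\mu}Y^2 .
\end{equation}
By \eqref{Y} and \eqref{step}, the last term is at most $\frac\chi2\|a\|^2+\lambda^2Z/(\zeta\mu)$. Multiplying by $\gamma/\lambda=\alpha/\mu$, we get
\[
(1-\zeta)\alpha\|g\|^2\le L(w)-\E_kL(w^+)+\alpha\Big[\frac W\mu+\frac{\lambda^2}{\mu^2}\Big(\beta\alpha v+\frac Z\zeta\Big)\Big].
\]

\emph{Step 3: Summation.}
Take expectations and sum over the rounds. The loss differences add up to $\Delta+V-\E L^{(K-1)}(w^{(K)})$, which is at most $\Delta+V$. This proves \eqref{bound}. \hfill$\square$

\emph{Proof of Remark~\ref{weak}.}
The data fractions correspond to $s=\delta$ in Appendix~\ref{appA}. For $X_1\delta<1$, the inequality $\Psi(\delta)\le0$ rearranges to $\lambda\langle g,a\rangle\ge\mu\|g\|^2+\chi\|a\|^2-W$, now with
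\[
\lambda=2,\qquad\chi=1,\qquad\mu=\frac{1-X_1\delta}{1-\delta}\le1,\qquad W=\frac{\delta X_2}{1-\delta}.
\]
Replace \eqref{step} by $\zeta<1/2$, $\beta\gamma\le1/4$ and $4X_1h^2\le\zeta^2\mu^2(1-\delta)$. Then \eqref{oneround} and the first inequality of \eqref{Y} hold as before. Moreover, $\sum_uq_u\|g_u\|^2\le(X_1\|g\|^2+X_2)/(1-\delta)$. So the last term of \eqref{oneround} is at most $\zeta\mu\|g\|^2+\lambda^2Z/(\zeta\mu(1-\delta))$. Hence \eqref{bound} holds with $1-2\zeta$ in place of $1-\zeta$, with $Z_k/(1-\delta_k)$ in place of $Z_k$, and with the floor term $W/\mu=\delta X_2/(1-X_1\delta)$. In the range of \cite{src}, this floor is at most $(48/47)\delta X_2$, while theirs is at least $48\delta X_2$. \hfill$\square$

\section{Proof of Theorem~\ref{conv}}\label{appC}
(a) Take $\tau_k=0$. Then $\mu_k=1$, $\chi_k\ge1$, $\lambda_k=2+4\kappa\delta_k\le6$ and $\alpha_k=\alpha$, so \eqref{step} holds. Divide \eqref{bound} by $\alpha K$. The claim follows from
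\[
D/\alpha\le72\beta D+6\sqrt{\beta vD},\qquad 36\beta\alpha v\le6\sqrt{\beta vD}.
\]

(b) Let $\varrho$ be the minimum of $1-\theta(\delta)_+$ over the compact set $\{\delta\in[0,1]:X_1\delta\le2-c\}$. By Appendix~\ref{appA}, $\varrho\in(0,1]$. Put $\varepsilon=\sqrt{(1+\overline V)/K}\le1/2$ and $t_k=\theta(\delta_k)_+$. Choose $\zeta=\varepsilon$ and $\tau_k=t_k+\varepsilon(1-t_k)$. By \eqref{coef}, \eqref{factor} and $\kappa\delta_k<2$,
\[
\mu_k\ge(1-\varepsilon)(1-t_k^2)\ge\frac\varrho2,\qquad
\chi_k\ge(\tau_k-t_k)(1-\tau_k)\ge\frac{\varepsilon\varrho^2}2,\qquad\lambda_k\le18 .
\]
So the right side of \eqref{step} is at least $c_0\varepsilon$, where $c_0=\varrho^3/2592$. Condition \eqref{step} therefore holds for
\[
\alpha_k=\alpha=\frac{c_0\varepsilon}{\beta},\qquad\gamma_k=\frac{\alpha\lambda_k}{\mu_k},\qquad\eta_k=\frac{\varepsilon\sqrt{c_0/X_1}}{\beta\ell_{\max}} .
\]
Divide \eqref{bound} by $(1-\varepsilon)\alpha K$. The terms on the right satisfy
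\[
\frac{\Delta+V}{\alpha K}\le\frac{\beta(1+\Delta)\varepsilon}{c_0},\qquad
\beta\alpha v_k\le c_0\sigma^2\varepsilon,\qquad
\frac{Z_k}\zeta\le c_0(X_2+2\sigma^2)\varepsilon,\qquad
\frac{\lambda_k}{\mu_k}\le\frac{36}\varrho .
\]
The floor terms contribute at most $\overline F_K/(1-\varepsilon)^2\le(1+6\varepsilon)\overline F_K$, and $\overline F_K\le4X_1X_2/\varrho$. Hence $\mathcal E_K\le\overline F_K+C\varepsilon$. \hfill$\square$

\section{Proof of Theorem~\ref{converse}}\label{appD}
Fix a smooth odd function $\psi$ with $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$, $|\psi'|\le1$ and $\psi''$ bounded. Let $e_1,e_2$ be the first two coordinate vectors, and let $e\perp e_1$ be a unit vector, chosen in Step~5. In round $k$, write $x=w-w^{(k)}$. Below, $C$ denotes absolute constants. We construct losses such that the algorithm sees nothing that depends on $e$, and such that the global loss has the form
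\begin{equation}\label{global}
L^{(k)}(w)=\Delta_0+\sqrt{\Gamma_k}\;T\,\psi\big(\langle e,x\rangle/T\big).
\end{equation}
Here $\Gamma_k$ is the squared gradient norm claimed in the theorem, and $T,\Delta_0$ do not depend on $k$. If $X_2=0$, constant losses prove (a) and (b), so we assume $X_2>0$ in those two cases.

\emph{Step 1: Case (a).}
Let $\rho=2\sqrt{X_1X_2}$, $T=C\rho/\beta$ and $\Delta_0=2\rho T$. Give each recruited user the constant loss $\Delta_0$, and give every other user the loss $\Delta_0+\rho T\psi(\langle e,x\rangle/T)$. These losses are nonnegative and, for suitable $C$, $\beta$-smooth. They give \eqref{global} with $\Gamma_k=\delta_k^2\rho^2$.

Suppose that a weight vector puts mass $s$ on the unrecruited users, whose common gradient $b$ has $\|b\|\le\rho$. Then \eqref{hetineq} reads $(s-X_1s^2)\|b\|^2\le X_2$. This holds because $s-X_1s^2\le1/(4X_1)$.

\emph{Step 2: Extremal gradients for (b) and (c).}
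Fix a round and drop its index. Set
\[
G=\frac{4(1-\varepsilon)X_1X_2}{1-\theta_+^2}\ \text{ in case (b)},\qquad G=\frac{\Gamma}{\delta^2}\ \text{ in case (c)},
\]
so that $\delta^2G=\Gamma_k$. Let $\omega=\theta_+/r\le2\kappa$, and define
\[
a=\delta\sqrt{\omega G}\,e_1,\qquad d=\sqrt G\,(e-\sqrt\omega\,e_1),\qquad g=a+\delta d=\delta\sqrt G\,e .
\]
Assume $\delta>0$; if $\delta=0$, give every user the constant loss $\Delta_0$. Since $g\perp a$, identity \eqref{identity} gives $\Psi(s)=G(\mu+\omega\chi)/(4X_1)-X_2$.

The function $\mu+\omega\chi$ is a concave quadratic in $\tau$, with derivative $-2\tau-2\omega(\tau-2\kappa\delta)$. This derivative vanishes at $\tau=\theta_+$, where $\omega\chi=0$. Thus, for all real $s$,
\begin{equation}\label{slack}
\Psi(s)\le\frac{G(1-\theta_+^2)}{4X_1}-X_2=:-c_1 .
\end{equation}
In case (b), $c_1=\varepsilon X_2>0$. In case (c), $c_1>0$ because either $\theta>1$, or $\theta=1$ and $X_2>0$. In both cases, $c_1$ does not depend on the round. Also, $G$ is bounded over the rounds, using $\varrho$ from Appendix~\ref{appC} in case (b). So there is a constant $\rho>0$, independent of the round and of $R$, with $\|a\|,\|g\|\le\|d\|\le\rho$.

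\emph{Step 3: The losses.}
We join these gradients to a common bounded loss with a logarithmic cutoff, a standard device in analysis. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[2,\infty)$, with $|\varphi'|\le1$. Put
\[
\nu=\min\Big\{1,\frac{c_1}{4X_1\rho^2}\Big\},\qquad T=R\exp(2/\nu),\qquad \phi(x)=\varphi\Big(\nu\log\frac{\|x\|}{R}\Big),\qquad H(x)=\phi(x)\langle d,x\rangle,
\]
with $\phi(0)=1$. Then $\phi=1$ for $\|x\|\le R$, and $\phi=0$ for $\|x\|\ge T$. Differentiation gives $\|x\|\|\nabla\phi\|\le\nu$ and $\|x\|^2\|\nabla^2\phi\|\le C$. Hence
\[
|H|\le\rho T,\qquad\nabla H=\phi d+\xi\ \text{ with }\ \|\xi\|\le\nu\rho,\qquad\|\nabla^2H\|\le C\rho/R .
\]
Let $\Delta_0=3\rho T$, define $L$ by \eqref{global}, and set
\[
L_u=L-\delta H\quad(u\in S),\qquad L_u=L+(1-\delta)H\quad(u\notin S).
\]
These losses are nonnegative, and their $p$-weighted average is $L$. Their Hessians have norm at most $C\rho/R$. An $R$-local algorithm is also local for any larger radius, so we may enlarge $R$ until the losses are $\beta$-smooth.

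For $\|x\|\le R$, each recruited loss equals $\Delta_0+\langle g-\delta d,x\rangle=\Delta_0+\langle a,x\rangle$, which does not depend on $e$. The construction also covers {\tt DCLM} itself, because its local iterates stay in this ball once $R\ge\rho\sup_{k,u}\eta_k\ell_u^{(k)}$.

\emph{Step 4: Assumption~\ref{het}.}
For $\|x\|\ge T$, all users have the same gradient, so \eqref{hetineq} holds. For $\|x\|<T$, we have $\nabla L=g$. Take a weight vector with mass $s$ on the unrecruited users. Then \eqref{hetineq} is equivalent to
\begin{equation}\label{need}
s(1-s)\|\phi d+\xi\|^2-\kappa\big\|g+(s-\delta)(\phi d+\xi)\big\|^2-X_2\le0 .
\end{equation}
Let $s'=\phi s+(1-\phi)\delta\in[0,1]$. Then $g+(s-\delta)\phi d=a+s'd$. By concavity, $s'(1-s')\ge\phi s(1-s)\ge\phi^2s(1-s)$. So for $\xi=0$, the left side of \eqref{need} is at most $\Psi(s')$, which is at most $-c_1$ by \eqref{slack}.

Restoring $\xi$ raises the first term by at most $\frac14(2\nu+\nu^2)\rho^2\le\nu\rho^2$. It raises the second by at most $2\kappa\|a+s'd\|\|\xi\|\le4\kappa\nu\rho^2$. The total increase is at most $4X_1\nu\rho^2\le c_1$, which proves \eqref{need}.

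\emph{Step 5: Choice of $e$.}
In all three cases, the algorithm observes nothing that depends on $e$. By induction on $k$, the law of its trajectory is the same for every $e$. By \eqref{global}, $L^{(k)}(w^{(k)})=\Delta_0$ and $\|\nabla L^{(k)}(w^{(k)})\|^2=\Gamma_k$. Moreover,
\[
V=-\sum_{k=0}^{K-2}\sqrt{\Gamma_k}\;T\;\E\,\psi\big(\langle e,w^{(k+1)}-w^{(k)}\rangle/T\big).
\]
This expression is odd in $e$, so one of the choices $e=\pm e_2$ gives $V\le0$.

Finally, suppose that the algorithm is deterministic, $\delta_k$ is constant and $M\ge K+2$. The trajectory is then a fixed sequence. As in the resisting-oracle argument of \cite{car}, choose $e$ orthogonal to $e_1$ and to all $w^{(k)}-w^{(0)}$ with $k\le K$. Then $\langle e,w-w^{(k)}\rangle=\langle e,w-w^{(0)}\rangle$, and $\Gamma_k$ is constant. So \eqref{global} is the same function in every round, and $V=0$. \hfill$\square$

\section{Proof of Proposition~\ref{drift}}\label{appE}
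Let $z_0,z_1,\dots$ be independent $\mathcal N(0,\Gamma)$ variables, and give every user the loss
\[
L^{(k)}(w)=\frac{1}{2\beta}\big(z_k+\beta(w-w^{(k)})\big)^2 .
\]
Assumptions~\ref{smooth} and~\ref{het} hold, $\mathcal E_K=\Gamma$, and $\E L^{(k)}(w^{(k)})=\Gamma/(2\beta)$.

Wherever a gradient is queried, subtracting the known term $\beta(w-w^{(k)})$ leaves $z_k$ plus noise. After $m\ell$ such observations, the conditional variance of $z_k$ is $\Gamma v/(\Gamma+v)$. Every choice of $w^{(k+1)}$ therefore satisfies $\E L^{(k)}(w^{(k+1)})\ge\Gamma v/(2\beta(\Gamma+v))$. Each summand of $V$ is thus at most
\[
\frac{\Gamma}{2\beta}-\frac{\Gamma v}{2\beta(\Gamma+v)}=\frac{\Gamma^2}{2\beta(\Gamma+v)}=D,
\]
by the definition of $\Gamma$. \hfill$\square$

\end{document}
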